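# Stochastic Comparisons of All Order Statistics from Independent and Heterogeneous Observations: Reduction to the 2-out-of-3 System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the hazard rate, reversed hazard rate and likelihood ratio orders pass from independent heterogeneous lifetimes, with positive continuous densities on $(0,\infty)$, to all their order statistics. First, we prove that the order statistics of all subsamples respond monotonically to the replacement of one observation if and only if both members of every pair lie between the minimum and the maximum of that pair, in the given order. Second, we characterize the smooth transformation models in which componentwise ordered parameters give each of the three orders for all ranks and sample sizes. Then, we characterize the smooth transformation models in which majorization gives the hazard rate order for all ranks and sample sizes. In both characterizations, the comparison holds for every $k$-out-of-$n$ system once it holds for the 2-out-of-3 system, with weak supermajorization used in the second. Finally, for modified proportional hazard rate samples that differ only in their tilt parameters, we find exactly which powers of the reciprocal tilts give each order under weak supermajorization.

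**Keywords:** Order statistic; Fail-safe system; Majorization; Modified proportional hazard rate model; Hazard rate order; Likelihood ratio order.

**MSC:** Primary 60E15; Secondary 90B25, 62G30.

## 1. Introduction

Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics of independent lifetimes $X_1,\dots,X_n$. An $(n-k+1)$-out-of-$n$ system fails at time $X_{k:n}$, and the case $k=2$ is the fail-safe system. Two questions underlie the comparison of such systems. Do better components give a better system? Does greater heterogeneity give a better system?

In the usual stochastic order, the first answer is always yes. Pledger and Proschan (1971) answered the second for proportional hazard rates: majorization of the parameters orders $X_{k:n}$ for every $k$. In the hazard rate order, both answers can be no. In particular, Boland et al. (1994) showed that the hazard rate version of the Pledger–Proschan theorem fails for three exponential components in parallel.

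Later work on the stronger orders has mostly treated one rank at a time. Khaledi et al. (2011) and Kochar and Torrado (2015) compared extremes in scale models, and Kundu et al. (2020) did so in the proportional odds model. Păltănea (2008), Zhao et al. (2009), Cai et al. (2017) and Das and Kayal (2024) compared second-order statistics.

For general ranks, the classical preservation theorems require every member of one sample to dominate every member of the other; see Lillo et al. (2001) and Shaked and Shanthikumar (2007). Ding and Li (2012) obtained the reversed hazard rate order for proportional hazard rates with rational parameters. Yu (2016) compared heterogeneous exponential samples with homogeneous ones. Arab et al. (2026) allowed general ranks and Archimedean dependence, in the usual stochastic order.

Our starting point is the modified proportional hazard rate (MPHR) model of Balakrishnan et al. (2018), which builds on Marshall and Olkin (1997). We write $X\sim MPHR(\alpha,\lambda;\overline F)$ if
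$$
P(X>x)=\frac{\alpha\overline F^{\lambda}(x)}{1-(1-\alpha)\overline F^{\lambda}(x)},\qquad \alpha,\lambda>0 .
$$
Niu (2022, Theorem 3) proved that, for a common $\lambda$ and tilts $\alpha_i\le 1$, majorization of the reciprocal tilts gives the hazard rate order of the second-order statistics. We show that a comparison of this kind for the second-order statistic forces the same comparison for all order statistics.

The setting for this is the *transformation model*
$$
F(x;\theta)=G(\theta\Lambda(x)),\qquad x,\theta>0. \tag{1}
$$
Here $G$ is a distribution function on $(0,\infty)$ with a positive, twice continuously differentiable density $g$, and $\Lambda$ is a bijection of $(0,\infty)$ with a positive continuous derivative. Model (1) includes smooth scale models and the proportional hazard rate model. It also includes the MPHR model in either parameter:
$$
\theta=1/\alpha,\qquad G(u)=\frac{u}{1+u},\qquad \Lambda=\overline F^{-\lambda}-1, \tag{2}
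$$
$$
\theta=\lambda,\qquad G(u)=\frac{e^u-1}{e^u-1+\alpha},\qquad \Lambda=-\log\overline F. \tag{3}
$$

We know of no earlier necessary and sufficient conditions on a model for either question, in the stronger orders and for all ranks. For the first question we give such conditions in all three orders (Theorems 1 and 2). For the second we give them in the hazard rate order (Theorem 3). Specifically, put $R(u)=ug(u)/(1-G(u))$. The hazard rate version of the Pledger–Proschan theorem holds in model (1), for all $k$ and $n$, if and only if
$$
R\text{ is concave and bounded, and }R(u)\ge R(\infty)\,G(u)\text{ for all }u>0 .
$$
In model (2) we also settle the corresponding question for the reversed hazard rate and likelihood ratio orders (Theorem 4).

Section 2 collects definitions and lemmas. Section 3 treats componentwise comparisons. Section 4 treats the hazard rate order under majorization. Section 5 gives the sharp results for MPHR samples, and Section 6 concludes.

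## 2. Preliminaries

Every lifetime, including the MPHR baseline, has a positive continuous density on $(0,\infty)$. Monotonicity is meant in the weak sense. For a distribution function $F$ with density $f$, put $\overline F=1-F$, $r=f/\overline F$ and $\tilde r=f/F$.

**Definition 1.** We write $X\le_{\rm hr}Y$ if $\overline F_Y/\overline F_X$ is increasing, $X\le_{\rm rh}Y$ if $F_Y/F_X$ is increasing, and $X\le_{\rm lr}Y$ if $f_Y/f_X$ is increasing.

The symbol $*$ denotes any fixed one of these three orders. The order $\le_{\rm lr}$ implies the other two, and each implies $F_X\ge F_Y$. Each is invariant under a common increasing change of time, so in proofs about model (1) we take $\Lambda(x)=x$. Each is also preserved when the two distributions converge weakly to lifetime distributions. See Shaked and Shanthikumar (2007).

**Definition 2.** For $\boldsymbol x,\boldsymbol y\in(0,\infty)^n$, we write $\boldsymbol x\overset{\rm w}{\succeq}\boldsymbol y$ (weak supermajorization) if $\sum_{i\le j}x_{i:n}\le\sum_{i\le j}y_{i:n}$ for $j=1,\dots,n$. We write $\boldsymbol x\overset{\rm m}{\succeq}\boldsymbol y$ (majorization) if, in addition, equality holds for $j=n$.

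The componentwise inequality $\boldsymbol x\le\boldsymbol y$ implies $\boldsymbol x\overset{\rm w}{\succeq}\boldsymbol y$.

**Lemma 1** (Marshall et al., 2011, Theorems 3.A.4 and 3.A.8). *Let $\varphi$ be symmetric and continuously differentiable on $(0,\infty)^n$. Suppose that $\partial_i\varphi(\boldsymbol z)\ge\partial_j\varphi(\boldsymbol z)\ge0$ whenever $z_i\le z_j$. Then $\boldsymbol x\overset{\rm w}{\succeq}\boldsymbol y$ implies $\varphi(\boldsymbol x)\le\varphi(\boldsymbol y)$.*

Let $e_j$ be the $j$th elementary symmetric polynomial in positive variables $a_1,\dots,a_m$, and let $e_j^{(l)}$ be the same polynomial with $a_l$ omitted.

**Lemma 2.** *For $1\le j\le m$, the numbers $a_l\,\partial_l\log(e_j/e_{j-1})$, $l=1,\dots,m$, are nonnegative and sum to one.*

**Proof.** By Newton's inequalities, $e_{j-1}^2\,\partial_l(e_j/e_{j-1})=(e^{(l)}_{j-1})^2-e^{(l)}_je^{(l)}_{j-2}\ge0$. The sum is one because $e_j/e_{j-1}$ is homogeneous of degree one. ∎

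The following cones let us treat the three orders together.

**Definition 3.** For a lifetime distribution $F$, let $\mathcal C_*(F)$ be the set of functions $y\ge0$ on $(0,\infty)$ such that

- $y/\overline F$ is increasing, if $*={\rm hr}$;
- $y/F$ is decreasing, if $*={\rm rh}$;
- $y\circ F^{-1}$ is concave on $(0,1)$, if $*={\rm lr}$.

Each $\mathcal C_*(F)$ is a convex cone containing $F$ and $\overline F$.

**Lemma 3.** *The statements $X\le_*Y$, $\ F_X-F_Y\in\mathcal C_*(F_X)$ and $F_X-F_Y\in\mathcal C_*(F_Y)$ are equivalent.*

**Proof.** Put $y=F_X-F_Y$, which is nonnegative if $X\le_*Y$. We have
$$
\frac y{\overline F_X}=\frac{\overline F_Y}{\overline F_X}-1,\qquad \frac y{\overline F_Y}=1-\frac{\overline F_X}{\overline F_Y},\qquad \frac y{F_X}=1-\frac{F_Y}{F_X},\qquad \frac y{F_Y}=\frac{F_X}{F_Y}-1 .
$$
The derivatives of $y$ with respect to $F_X$ and $F_Y$ are $1-f_Y/f_X$ and $f_X/f_Y-1$. The claim now follows from the definitions. ∎

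**Lemma 4.** *Let $F$ and $H$ be lifetime distributions, and let $w\ge0$ be a function with $Fw,\ \overline Fw\in\mathcal C_*(H)$. Then $yw\in\mathcal C_*(H)$ for every $y\in\mathcal C_*(F)$.*

**Proof.** For hr, $yw/\overline H=(y/\overline F)(\overline Fw/\overline H)$ is a product of nonnegative increasing functions. For rh, $yw/H=(y/F)(Fw/H)$ is a product of nonnegative decreasing functions.

For lr, the concave function $y\circ F^{-1}$ is the infimum of its supporting lines, and these lines are nonnegative on $[0,1]$. Thus $y=\inf_s(A_sF+B_s\overline F)$ with constants $A_s,B_s\ge0$. Hence $yw=\inf_s(A_sFw+B_s\overline Fw)$ is an infimum of nonnegative concave functions of $H$, and so belongs to $\mathcal C_{\rm lr}(H)$. ∎

## 3. Componentwise comparisons of order statistics from independent and heterogeneous observations

Call independent lifetimes $X_1,\dots,X_n$ *$*$-compatible* if
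$$
\min(X_i,X_j)\le_*X_j\le_*\max(X_i,X_j)\qquad\text{for all }i\ne j .
$$
Let $F_i$ be the distribution function of $X_i$. By Lemma 3, compatibility means that
$$
F_i\overline F_j\in\mathcal C_*(F_j)\quad\text{and}\quad\overline F_iF_j\in\mathcal C_*(F_j)\qquad\text{for all }i\ne j. \tag{4}
$$
The first theorem shows that this condition on pairs controls every rank. For $I\subseteq\{1,\dots,n\}$, let $X_{k:I}$ be the $k$th smallest of $(X_i)_{i\in I}$.

**Theorem 1.** *For independent lifetimes $X_1,\dots,X_n$ and $*\in\{{\rm hr},{\rm rh},{\rm lr}\}$, the following are equivalent.*

*(a) The lifetimes are $*$-compatible.*

*(b) For every $I$, every $i\in I$ and $1\le k<|I|$,*
$$
X_{k:I}\le_*X_{k:I\setminus i}\le_*X_{k+1:I}.
$$

*(c) For every $I$, every $i\in I$ and $1\le k\le|I|$, replacing $X_i$ by any independent lifetime that is larger (smaller) in $\le_*$ makes $X_{k:I}$ larger (smaller) in $\le_*$.*

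**Proof.** Let $\pi_{j,I}(x)$ be the probability that exactly $j$ of the lifetimes indexed by $I$ are at most $x$. Put $H_{k,I}=\sum_{j\ge k}\pi_{j,I}$. This is the distribution function of $X_{k:I}$ for $1\le k\le |I|$. It equals $1$ for $k=0$ and $0$ for $k>|I|$. Conditioning on the lifetimes other than $X_i$ gives
$$
H_{k,I}=H_{k,I\setminus i}+F_i\,\pi_{k-1,I\setminus i}=H_{k-1,I\setminus i}-\overline F_i\,\pi_{k-1,I\setminus i}. \tag{5}
$$

Suppose that (b) holds for a particular set $I$, and let $i\in I$ and $1\le k\le|I|$. By (5) and Lemma 3, both $F_i\pi_{k-1,I\setminus i}$ and $\overline F_i\pi_{k-1,I\setminus i}$ belong to $\mathcal C_*(H_{k,I})$. This includes the boundary cases, since the first function is $H_{k,I}$ when $k=|I|$ and the second is $\overline H_{k,I}$ when $k=1$. Lemma 4 then gives
$$
y\in\mathcal C_*(F_i)\ \Longrightarrow\ y\,\pi_{k-1,I\setminus i}\in\mathcal C_*(H_{k,I}). \tag{6}
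$$

*(a) ⇒ (b).* We use induction on $|I|$. There is nothing to prove for $|I|=1$. Let $J=I\setminus i$, $m=|J|$ and $1\le k\le m$. Counting first the surviving and then the failed members of $J$, we obtain from (5)
$$
H_{k,I}-H_{k,J}=F_i\,\pi_{k-1,J}=\frac1{m-k+1}\sum_{j\in J}F_i\overline F_j\,\pi_{k-1,J\setminus j},
$$
$$
H_{k,J}-H_{k+1,I}=\overline F_i\,\pi_{k,J}=\frac1k\sum_{j\in J}\overline F_iF_j\,\pi_{k-1,J\setminus j}.
$$
By the induction hypothesis, (6) holds for $J$. Together with (4), it shows that every summand lies in $\mathcal C_*(H_{k,J})$. So do the two sums, and Lemma 3 gives (b) for $I$.

*(b) ⇒ (c).* Let $F$ be the distribution function of the replacement. In either direction, $y=|F_i-F|$ lies in $\mathcal C_*(F_i)$ by Lemma 3. By (5), a larger replacement subtracts $y\,\pi_{k-1,I\setminus i}$ from $H_{k,I}$, and a smaller one adds it. Apply (6) and Lemma 3.

*(c) ⇒ (a).* Take $I=\{i,j\}$. The distribution function $F_i^m$ is larger than $F_i$ in $\le_{\rm lr}$. Use it as the replacement with $k=1$, and let $m\to\infty$. This gives $\min(X_i,X_j)\le_*X_j$. In the same way, the replacement $1-\overline F_i^{\,m}$ with $k=2$ gives $X_j\le_*\max(X_i,X_j)$. ∎

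**Remark 1.** Inequalities of type (b) go back to Bapat and Kochar (1994) and Boland et al. (1994); see also Hu and He (2000). Apart from the halves that hold without assumptions for hr and rh, those results require the deleted observation to be the largest or the smallest in the given order. Theorem 1 allows any observation to be deleted, and it does not require the observations to be ordered.

We now turn to parametric families. From here on, $X_1,\dots,X_n$ are independent with distributions $F(\cdot;\theta_i)$, and $Y_1,\dots,Y_n$ are independent with distributions $F(\cdot;\mu_i)$. In model (1), put
$$
R(u)=\frac{ug(u)}{\overline G(u)},\qquad \tilde R(u)=\frac{ug(u)}{G(u)},\qquad \Psi(u)=\frac{ug'(u)}{g(u)},\qquad V=R+\tilde R=\frac RG=\frac{\tilde R}{\overline G},
$$
and let $\rho=\sup R$ and $\tilde\rho=\sup\tilde R$.

**Theorem 2.** *Let $F(\cdot;\theta)$, $\theta>0$, be lifetime distributions such that, for each $x>0$, $F(x;\theta)\to0$ as $\theta\to0$ and $F(x;\theta)\to1$ as $\theta\to\infty$. The following are equivalent.*

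*(a) For all $1\le k\le n$, $\ \boldsymbol\theta\le\boldsymbol\mu$ implies $X_{k:n}\ge_*Y_{k:n}$.*

*(b) For $n=3$, $\ \boldsymbol\theta\le\boldsymbol\mu$ implies $X_{2:3}\ge_*Y_{2:3}$.*

*(c) The family decreases in $\le_*$ as $\theta$ increases, and any two independent lifetimes from it are $*$-compatible.*

*In model (1), these statements hold if and only if*

- *for hr: $R$ is increasing, $\rho<\infty$ and $R\ge\rho\,G$;*
- *for rh: $\tilde R$ is decreasing, $\tilde\rho<\infty$ and $\tilde R\ge\tilde\rho\,\overline G$;*
- *for lr: $\Psi$ is decreasing and $-2\tilde R(v)\le\Psi(u)-\Psi(v)\le2R(v)$ for all $u,v>0$.*

**Proof.** Clearly (a) implies (b). To see that (c) implies (a), change the parameters one at a time. Every intermediate sample is compatible, so Theorem 1 applies at each step.

Assume (b). Letting $\theta_3=\mu_3$ tend to $\infty$ or to $0$ gives the implication in (a) for $(k,n)=(1,2)$ and $(2,2)$. One more such limit gives it for $(1,1)$, so the family is decreasing.

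Next, compare the minima for the parameters $(\varepsilon,\theta_j)$ and $(\theta_i,\theta_j)$, and let $\varepsilon\to0$. This gives $X_j\ge_*\min(X_i,X_j)$. Compare the maxima for $(\theta_i,\theta_j)$ and $(M,\theta_j)$, and let $M\to\infty$. This gives $\max(X_i,X_j)\ge_*X_j$. Thus (c) holds.

In model (1), put $\eta_i=f_i'/f_i$. Then $xr_i(x)=R(\theta_ix)$, $x\tilde r_i(x)=\tilde R(\theta_ix)$ and $x\eta_i(x)=\Psi(\theta_ix)$. So the family decreases in hr, rh or lr exactly when $R$ increases, $\tilde R$ decreases or $\Psi$ decreases, respectively. It remains to translate (4), noting that $(u,v)=(\theta_ix,\theta_jx)$ ranges over $(0,\infty)^2$.

For hr, the first condition in (4) is automatic. The second says that $\overline F_iF_j/\overline F_j$ increases, that is, $r_i\le r_j+\tilde r_j$. This amounts to $\rho\le\inf V$.

For rh, the second condition is automatic. The first says that $\tilde r_i\le r_j+\tilde r_j$, which amounts to $\tilde\rho\le\inf V$.

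For lr, the derivatives of the two functions in (4) with respect to $F_j$ are $f_i/r_j-F_i$ and $\overline F_i-f_i/\tilde r_j$. Their derivatives in $x$ are
$$
\frac{f_i}{r_j}(\eta_i-\eta_j-2r_j)\qquad\text{and}\qquad-\frac{f_i}{\tilde r_j}(\eta_i-\eta_j+2\tilde r_j).
$$
Both are nonpositive exactly when $-2\tilde r_j\le\eta_i-\eta_j\le2r_j$. ∎

**Example 1.** Consider the Burr distribution $\overline G(u)=z^c$, where $z=1/(1+u^d)$ and $c,d>0$. Here
$$
R=cd(1-z),\qquad V=\frac{cd(1-z)}{1-z^c},\qquad \Psi=d-1-(c+1)d(1-z).
$$
Since $\Psi$ decreases, the family is monotone in all three orders. Also $\rho=cd$ and $\tilde\rho=d$. Hence Theorem 2(a) holds for hr exactly when $c\le1$, and for rh exactly when $c\ge1$.

For $c=1$, we have $\Psi+2R=d-1=\sup\Psi$ and $\Psi-2\tilde R=-d-1=\inf\Psi$. So Theorem 2(a) holds for lr exactly when $c=1$. In particular, in model (2), raising any of the tilts raises every order statistic in the likelihood ratio order.

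**Example 2.** The likelihood ratio property is not confined to proportional odds. For the half-Cauchy distribution, put $u=\tan\omega$. Then
$$
\Psi=-2\sin^2\omega,\qquad R=\frac{\sin\omega\cos\omega}{\pi/2-\omega}\ge\sin^2\omega,\qquad \tilde R=\frac{\sin\omega\cos\omega}{\omega}\ge\cos^2\omega .
$$
Thus $\Psi$ decreases from $0$ to $-2$, while $\Psi+2R\ge0$ and $\Psi-2\tilde R\le-2$. The criterion for lr is satisfied.

**Example 3.** In model (3), $R(u)=ue^u/(e^u-1+\alpha)$ is unbounded. So the multiple-outlier hazard rate comparison in Theorem 4 of Niu (2022) does not extend to arbitrary componentwise ordered vectors $\boldsymbol\lambda$, even for $X_{2:3}$.

On the other hand, $V(u)=u/(1-e^{-u})\ge1=\tilde R(0+)$, and
$$
(\log\tilde R)'(u)=\Big(\frac1u-\frac1{e^u-1}\Big)-\frac{e^u}{e^u-1+\alpha}.
$$
The bracket is at most $1/2$, and the last fraction is at least $\min(1,1/\alpha)$. The whole expression tends to $1/2-1/\alpha$ as $u\to0$. Hence all order statistics decrease in $\boldsymbol\lambda$ in the reversed hazard rate order if and only if $\alpha\le2$.

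**Remark 2.** Theorem 2 does not extend to arbitrary coherent systems. Let $\overline F_i(x)=1/(1+\theta_ix)$. The survival function of $\max\{X_1,\min(X_2,X_3)\}$ is asymptotic to $1/(\theta_1x)$ as $x\to\infty$. For two different values of $\theta_2$, the ratio of the survival functions is therefore nonconstant and tends to $1$ at both ends. So the hazard rate order fails.

## 4. Hazard rate order of order statistics under majorization

The next theorem identifies the transformation models in which the Pledger–Proschan theorem holds in the hazard rate order.

**Theorem 3.** *In model (1), the following are equivalent.*

*(a) For all $1\le k\le n$, $\ \boldsymbol\theta\overset{\rm w}{\succeq}\boldsymbol\mu$ implies $X_{k:n}\ge_{\rm hr}Y_{k:n}$.*

*(b) For all $1\le k\le n$, $\ \boldsymbol\theta\overset{\rm m}{\succeq}\boldsymbol\mu$ implies $X_{k:n}\ge_{\rm hr}Y_{k:n}$.*

*(c) For $n=3$, $\ \boldsymbol\theta\overset{\rm w}{\succeq}\boldsymbol\mu$ implies $X_{2:3}\ge_{\rm hr}Y_{2:3}$.*

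*(d) $R$ is concave, $\rho<\infty$ and $R\ge\rho\,G$.*

**Proof.** Clearly (a) implies (b).

*(b) ⇒ (c).* Let $\boldsymbol\theta\overset{\rm w}{\succeq}\boldsymbol\mu$ in $(0,\infty)^3$, and put $\delta=\sum\mu_i-\sum\theta_i\ge0$. For large $M$ we have $(\boldsymbol\theta,M+\delta)\overset{\rm m}{\succeq}(\boldsymbol\mu,M)$. Apply (b) with $(k,n)=(3,4)$ and let $M\to\infty$.

*(c) ⇒ (d).* Theorem 2 gives $\rho<\infty$ and $R\ge\rho G$. Let $\bar\theta=(\theta_1+\theta_2)/2$, compare $(\theta_1,\theta_2,M)$ with $(\bar\theta,\bar\theta,M)$, and let $M\to\infty$. The hazard rates of the resulting minima at $x=1$ satisfy $R(\theta_1)+R(\theta_2)\le2R(\bar\theta)$. Since $R$ is continuous, it is concave.

*(d) ⇒ (a).* We proceed in four steps.

*Step 1: bounds on the baseline.* A positive concave function on $(0,\infty)$ satisfies
$$
0\le uR'(u)\le R(u). \tag{7}
$$
So $R$ increases and $R(u)/u$ decreases. Consequently
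$$
R(u)\le\int_0^u\frac{R(s)}s\,ds=-\log\overline G(u)\le\frac{G(u)}{\overline G(u)} .
$$
This gives $R(0+)=0$ and $V=R/G\le1+R$. Since $\rho\le V$, letting $u\to0$ gives $\rho\le1$. Thus
$$
0<R\le\rho\le1,\qquad \rho\le V\le2. \tag{8}
$$
Put $A=1/\overline G$. Then $uA'=RA=V(A-1)$. By (7) and (8),
$$
\frac{A''}{A'}=\frac{R'}R-\frac{1-R}u\le\frac{R'}R-(1-R)\frac{R'}R=R'. \tag{9}
$$

*Step 2: reduction to a derivative inequality.* Let $S(\boldsymbol\theta)=P(X_{k:n}>1)$, $D=\sum_i\theta_i\partial_i$ and $h=-D\log S$. Since $P(X_{k:n}>x)=S(x\boldsymbol\theta)$, the hazard rate of $X_{k:n}$ is $h(x\boldsymbol\theta)/x$. The function $h$ is symmetric, and it is increasing by Theorem 2. By Lemma 1, it suffices to prove that
$$
\Delta h\ge0\quad\text{when }\theta_1<\theta_2,\qquad\text{where }\Delta=\partial_1-\partial_2 .
$$
For $k=1$ this is clear, because $h=\sum_iR(\theta_i)$. Assume from now on that $k\ge2$.

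*Step 3: the other $n-2$ components.* Let $\pi_j$ be the probability that exactly $j$ of $X_3,\dots,X_n$ are at most $1$. Put
$$
b=\frac{\pi_{k-1}}{\pi_{k-2}},\qquad c=\sum_{j=0}^{k-3}\frac{\pi_j}{\pi_{k-2}} .
$$
Neither quantity depends on $\theta_1$ or $\theta_2$. We have $b=0$ if $k=n$, and $c=0$ if $k=2$.

For $1\le j\le n-2$, the ratio $\pi_j/\pi_{j-1}$ equals $e_j/e_{j-1}$ evaluated at the odds $a_l=A(\theta_l)-1$, $l\ge3$. Since $Da_l=V(\theta_l)a_l$, Lemma 2 shows that $D\log(\pi_j/\pi_{j-1})$ is an average of values of $V$. By (8),
$$
\rho b\le Db\le2b,\qquad Dc\le-\rho c. \tag{10}
$$

Write $A_i,R_i,V_i$ for the values at $\theta_i$, and set
$$
Z=A_1+A_2-1+b,\qquad T=\frac Z{A_1A_2},\qquad \zeta=\frac{DZ}Z,\qquad \tau=-D\log T=R_1+R_2-\zeta .
$$
Conditioning on $X_3,\dots,X_n$ gives
$$
S=\pi_{k-2}\big[c+1-G(\theta_1)G(\theta_2)+b\,\overline G(\theta_1)\overline G(\theta_2)\big]=\pi_{k-2}\,(c+T).
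$$
Hence $h=-D\log\pi_{k-2}+(T\tau-Dc)/(c+T)$, and
$$
\Delta h=\frac{T\,\Delta\tau}{c+T}+\frac{(c\tau+Dc)\,\Delta T}{(c+T)^2}. \tag{11}
$$

*Step 4: both terms in (11) are nonnegative.* We have $DZ=V_1(A_1-1)+R_2A_2+Db$. So (8) and (10) give
$$
R_2\le\zeta\le2. \tag{12}
$$
Therefore $\tau\le R_1\le\rho$, and $c\tau+Dc\le0$ by (10). Next, for $i=1,2$,
$$
\partial_i\log T=-\frac{R_i}{\theta_i}\cdot\frac{Z-A_i}Z .
$$
Since $R_1/\theta_1\ge R_2/\theta_2$ and $Z-A_1\ge Z-A_2>0$, we get $\Delta T\le0$. Thus the second term in (11) is nonnegative.

For the first term, differentiate $\tau=R_1+R_2-(R_1A_1+R_2A_2+Db)/Z$. This gives $\partial_i\tau=K(\theta_i)/Z$ for $i=1,2$, where
$$
K(u)=R'(u)\,[Z-A(u)]+A'(u)\,[\zeta-R(u)]
$$
and $Z,\zeta$ are held at their values at $\boldsymbol\theta$. On $[\theta_1,\theta_2]$ we have $Z-A>0$, and $0\le\zeta-R\le2$ by (12). The concavity of $R$ and (9) now give
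$$
K'=R''(Z-A)-2R'A'+A''(\zeta-R)\le R'A'(\zeta-R-2)\le0 .
$$
Hence $K(\theta_1)\ge K(\theta_2)$, so $\Delta\tau\ge0$. This proves $\Delta h\ge0$. ∎

**Remark 3.** Concavity of $R$ is the familiar condition for comparing series systems in scale models; compare Khaledi et al. (2011). Theorem 3 shows that the one further condition $R\ge\rho G$, with $\rho<\infty$, covers all the remaining ranks. It excludes exponential, Weibull, gamma and lognormal $G$, for which $R$ is unbounded. It does not force the lifetimes themselves to have heavy tails, since $\Lambda$ is arbitrary.

**Example 4.** For the Burr distribution of Example 1, $R$ is concave exactly when $d\le1$. So majorization gives the hazard rate order of all order statistics if and only if $c\le1$ and $d\le1$.

## 5. Sharp comparisons of order statistics from MPHR observations

In the tilt model (2) we can treat all three orders under majorization. Powers of vectors are taken componentwise.

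**Theorem 4.** *Fix $\gamma>0$, $\lambda>0$ and a baseline $\overline F$. Let $X_i\sim MPHR(\alpha_i,\lambda;\overline F)$ and $Y_i\sim MPHR(\beta_i,\lambda;\overline F)$, $i=1,\dots,n$, be two samples of independent lifetimes. The implication*
$$
\boldsymbol\alpha^{-\gamma}\overset{\rm w}{\succeq}\boldsymbol\beta^{-\gamma}\ \Longrightarrow\ X_{k:n}\ge_*Y_{k:n}
$$
*holds for all $1\le k\le n$ and all positive $\boldsymbol\alpha,\boldsymbol\beta$ if and only if*

*(i) $\gamma\ge1$, when $*={\rm hr}$;*

*(ii) $\gamma\ge2$, when $*={\rm rh}$ or $*={\rm lr}$.*

**Proof.** With $\theta=\alpha^{-\gamma}$ and $\Lambda=(\overline F^{-\lambda}-1)^\gamma$, this is the Burr model with $c=1$ and $d=1/\gamma$. So (i) follows from Example 4.

For (ii), we prove the likelihood ratio order for $\gamma\ge2$ and disprove the reversed hazard rate order for $\gamma<2$. By (2), we may assume that $F_i(x)=a_ix/(1+a_ix)$, where $a_i=1/\alpha_i$.

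*Sufficiency.* Let $N$ be a sum of independent Bernoulli variables $B_i$ with means $p_i=a_i/(1+a_i)$. Put
$$
q_i=1-p_i,\qquad \pi_j=P(N=j),\qquad H_j=P(N\ge j),\qquad \delta=k-\sum_ip_i,\qquad \sigma^2=\sum_ip_iq_i .
$$
Let $D_i=a_i\,\partial/\partial a_i$, $D=\sum_iD_i$, $\phi=DH_k$ and $L=D\log\phi$. The density of $X_{k:n}$ is $\phi(x\boldsymbol a)/x$, and its logarithmic derivative is $(L(x\boldsymbol a)-1)/x$. It therefore suffices to show that $-L$ satisfies the hypothesis of Lemma 1 in the variables $s_i=a_i^\gamma$.

We have $\phi=\sum_iw_i$, where
$$
w_i=D_iH_k=q_iP(B_i=1,N=k)=p_iP(B_i=0,N=k-1)=\frac{p_i\,e^{(i)}_{k-1}}{\prod_j(1+a_j)}. \tag{13}
$$
Put $\bar p=\sum_ip_iw_i/\phi$. From the last expression in (13),
$$
u_i:=D\log w_i=\delta-p_i,\qquad Du_i=-\sigma^2-p_iq_i,\qquad L=\delta-\bar p .
$$
The operators $D_i$ and $D$ commute, so $D_i\phi=Dw_i=w_iu_i$. Hence
$$
D_iL=D\Big(\frac{w_iu_i}\phi\Big)=\frac{w_i}\phi\big[u_i(u_i-L)+Du_i\big]=-\frac{w_i}\phi\,Q(p_i), \tag{14}
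$$
where $Q(p)=\sigma^2+p(1-p)-(\delta-p)(\bar p-p)$. This quadratic has leading coefficient $-2$, so
$$
Q(p)=(1-p)\,Q(0)+p\,Q(1)+2p(1-p). \tag{15}
$$

We claim that $Q(0)\ge0$ and $Q(1)\ge0$. Since $D\pi_j=(j-\sum_ip_i)\pi_j$ and $DH_j\ge0$ for every $j$,
$$
\delta\,\pi_k=DH_k-DH_{k+1}\le\phi,\qquad (1-\delta)\,\pi_{k-1}=DH_k-DH_{k-1}\le\phi .
$$
By (13), $w_i\le q_i\pi_k$ and $w_i\le p_i\pi_{k-1}$. Therefore
$$
\bar p\,\phi\le\sigma^2\pi_k,\qquad (1-\bar p)\,\phi\le\sigma^2\pi_{k-1}.
$$
Together these give $\delta\bar p\le\sigma^2$ and $(1-\delta)(1-\bar p)\le\sigma^2$, which is the claim.

Now (13)–(15) yield
$$
-\frac{\partial L}{\partial s_i}=-\frac{D_iL}{\gamma a_i^\gamma}=\frac{e^{(i)}_{k-1}\;a_i^{2-\gamma}}{\gamma\,\phi\prod_j(1+a_j)}\left[\frac{q_i^3}{p_i}\,Q(0)+q_i^2\,Q(1)+2q_i^3\right].
$$
Let $\gamma\ge2$ and $a_i\le a_j$. The three factors that depend on the index are $e^{(i)}_{k-1}$, $a_i^{2-\gamma}$ and the bracket. Each is nonnegative, and each is at least as large for $i$ as for $j$. So Lemma 1 applies.

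*Necessity.* Let $\gamma<2$, $n=2$ and $k=1$. As $x\to0$,
$$
P(X_{1:2}\le x)=(a_1+a_2)\,x\,\big[1-J(\boldsymbol a)x+O(x^2)\big],\qquad J(\boldsymbol a)=a_1+\frac{a_2^2}{a_1+a_2}.
$$
Thus $X_{1:2}\ge_{\rm rh}Y_{1:2}$ requires $J(\boldsymbol\alpha^{-1})\le J(\boldsymbol\beta^{-1})$.

Put $\boldsymbol a(\varepsilon)=((1-\varepsilon^\gamma)^{1/\gamma},\varepsilon)$. Since $\gamma<2$, we have $J(\boldsymbol a(\varepsilon))=1-\varepsilon^\gamma/\gamma+o(\varepsilon^\gamma)$. So there are small $0<\varepsilon_1<\varepsilon_2$ with $J(\boldsymbol a(\varepsilon_1))>J(\boldsymbol a(\varepsilon_2))$. But $\boldsymbol a(\varepsilon_1)^\gamma\overset{\rm m}{\succeq}\boldsymbol a(\varepsilon_2)^\gamma$, and the implication fails. ∎

**Remark 4.** Theorem 3 of Niu (2022) is the case of part (i) with $\gamma=1$, $k=2$, tilts at most one and equal sums of reciprocal tilts.

**Remark 5.** In model (2), the map $X\mapsto1/\Lambda(X)$ replaces $\alpha$ by $1/\alpha$ and $k$ by $n-k+1$. It reverses the orders and exchanges hr with rh. Hence the implication
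$$
\boldsymbol\alpha^{\gamma}\overset{\rm w}{\succeq}\boldsymbol\beta^{\gamma}\ \Longrightarrow\ X_{k:n}\le_*Y_{k:n}
$$
holds for all $k$ and $n$ exactly when $\gamma\ge1$ for rh, and exactly when $\gamma\ge2$ for hr and lr. A single rank may need less: for series systems, Kundu et al. (2020) obtained the hazard rate order with $\gamma=1$.

**Example 5.** Example 3 of Niu (2022) takes $\boldsymbol\alpha^{-1}=(4,3,2,1)$ and $\boldsymbol\beta^{-1}=(3,3,2,2)$. Theorem 4 gives $X_{k:4}\ge_{\rm hr}Y_{k:4}$ for all four ranks.

Now take $\boldsymbol\alpha^{-1}=(1,2,3,6)$ and $\boldsymbol\beta^{-1}=(3,3,4,4)$, which are not componentwise ordered. Since $(1,4,9,36)\overset{\rm m}{\succeq}(9,9,16,16)$, we obtain $X_{k:4}\ge_{\rm lr}Y_{k:4}$ for all four ranks.

## 6. Concluding remarks

For independent observations from a smooth transformation model, the 2-out-of-3 system determines whether a comparison holds for all $k$-out-of-$n$ systems. We proved this for componentwise comparisons in the hazard rate, reversed hazard rate and likelihood ratio orders, and for weak supermajorization in the hazard rate order. In each case the answer is an explicit condition on $G$.

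The comparisons also hold under one form of dependence. Suppose that, given a common random factor $W>0$, the observations are independent and follow (1) with parameters $W\theta_i$. Then $\log\Lambda(X_{k:n})$ is distributed as in the independent case, minus an independent copy of $\log W$. If $\log W$ has a log-concave density, this operation preserves all three orders (Shaked and Shanthikumar, 2007, Sections 1.B and 1.C).

We have not characterized the general transformation models in which majorization gives the reversed hazard rate or likelihood ratio order. Theorem 4 settles that question only for powers of the tilt parameter.

## References

Arab, I., Hadjikyriakou, M., Oliveira, P.E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.

Balakrishnan, N., Barmalzan, G., Haidari, A. (2018). Modified proportional hazard rates and proportional reversed hazard rates models via Marshall–Olkin distribution and some stochastic comparisons. *J. Korean Statist. Soc.* 47, 127–138.

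Bapat, R.B., Kochar, S.C. (1994). On likelihood-ratio ordering of order statistics. *Linear Algebra Appl.* 199, 281–291.

Boland, P.J., El-Neweihi, E., Proschan, F. (1994). Applications of the hazard rate ordering in reliability and order statistics. *J. Appl. Probab.* 31, 180–192.

Cai, X., Zhang, Y., Zhao, P. (2017). Hazard rate ordering of the second-order statistics from multiple-outlier PHR samples. *Statistics* 51, 615–626.

Das, S., Kayal, S. (2024). Stochastic comparison of the second-order statistics arising from exponentiated location-scale model. *Comm. Statist. Theory Methods* 53, 2430–2458.

Ding, W., Li, X. (2012). The optimal allocation of active redundancies to $k$-out-of-$n$ systems with respect to hazard rate ordering. *J. Statist. Plann. Inference* 142, 1878–1887.

Hu, T., He, F. (2000). A note on comparisons of $k$-out-of-$n$ systems with respect to the hazard and reversed hazard rate orders. *Probab. Engrg. Inform. Sci.* 14, 27–32.

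Khaledi, B.-E., Farsinezhad, S., Kochar, S.C. (2011). Stochastic comparisons of order statistics in the scale model. *J. Statist. Plann. Inference* 141, 276–286.

Kochar, S.C., Torrado, N. (2015). On stochastic comparisons of largest order statistics in the scale model. arXiv:1506.03258.

Kundu, P., Hazra, N.K., Nanda, A.K. (2020). Reliability study of series and parallel systems of heterogeneous component lifetimes following proportional odds model. *Statistics* 54, 375–401.

Lillo, R.E., Nanda, A.K., Shaked, M. (2001). Preservation of some likelihood ratio stochastic orders by order statistics. *Statist. Probab. Lett.* 51, 111–119.

Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. *Biometrika* 84, 641–652.

Marshall, A.W., Olkin, I., Arnold, B.C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, New York.

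Niu, J. (2022). Stochastic comparisons of second-order statistics from dependent and heterogenous modified proportional hazard rate observations. arXiv:2201.01596.

Păltănea, E. (2008). On the comparison in hazard rate ordering of fail-safe systems. *J. Statist. Plann. Inference* 138, 1993–1997.

Pledger, G., Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In: Rustagi, J.S. (Ed.), *Optimizing Methods in Statistics*. Academic Press, New York, 89–113.

Shaked, M., Shanthikumar, J.G. (2007). *Stochastic Orders*. Springer, New York.

Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564.

Zhao, P., Li, X., Balakrishnan, N. (2009). Likelihood ratio order of the second order statistic from independent heterogeneous exponential random variables. *J. Multivariate Anal.* 100, 952–962.
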